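# Hybrid Iterative Methods for Variational Inequalities over Families of Pseudo-contractive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sahu, Wong and Yao proposed a functional Bruck method for variational inequalities over the common fixed points of a semigroup of pseudo-contractive mappings with a uniformity property $(\mathscr A)$. We work in their class of reflexive, strictly convex Banach spaces with a uniformly Gâteaux differentiable norm. We show that, if the iteration stores one more vector, both the semigroup law and property $(\mathscr A)$ can be dropped for uniformly Lipschitzian families indexed continuously by a compact metric space. The resulting method evaluates one member of the family per step. It converges strongly for all such families with a common fixed point, and all vanishing regularization parameters satisfying their step-size conditions, if and only if the control sequence is persistently exciting. Without the extra vector, every choice of parameters and control fails for a certain pair of mappings in the plane. We also prove that, for suitable controls and nonincreasing regularization parameters, the original method converges for commuting uniformly Lipschitzian sequences without $(\mathscr A)$, and for nearly uniformly Lipschitzian families with $(\mathscr A)$ that need not be semigroups.

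**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J25, 46B20.

**Key words and phrases:** Pseudo-contractive mapping, variational inequality, viscosity approximation, Bruck iteration, persistent excitation.

## 1 Introduction

Let $C$ be a closed convex subset of a smooth Banach space $X$ with duality mapping $J$. Let $A:C\to C$ and $\mathcal F=I-A$. For $D\subset C$, consider the variational inequality

$$GVI[C,D,\mathcal F]:\quad\text{find } p\in D \text{ with } \langle \mathcal Fp,J(p-v)\rangle\le0 \text{ for all } v\in D.$$

When $D$ is the fixed point set of a nonexpansive mapping on a Hilbert space, Yamada's hybrid steepest descent method [19] treats this problem without projecting onto $D$. For one pseudo-contractive mapping and constant $A$, the basic explicit method is due to Bruck [5]. Its convergence in Banach spaces was studied by Chidume and Zegeye [7]. Both papers restrict the variation of the regularization parameter. For the corresponding flow in Hilbert space, bounded variation suffices, whereas oscillation can destroy convergence [9]; see also [3].

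Sahu, Wong and Yao [16] considered the common fixed point set $F(\mathcal T)$ of a family $\mathcal T=\{T_s:s\in G\}$ of continuous pseudo-contractive self-mappings of $C$ satisfying

$$\|T_sx-T_sy\|\le L\|x-y\|+a_s,\qquad x,y\in C,\ s\in G. \tag{1.1}$$

Their *functional Bruck method* is

$$x_{n+1}=(1-\lambda_n(1+\theta_n))x_n+\lambda_nT_{s_n}x_n+\lambda_n\theta_nAx_n. \tag{1.2}$$

We call $\{s_n\}$ the *control*. The parameters $\lambda_n,\theta_n\in(0,1]$ satisfy

$(S1)$ $\lambda_n(1+\theta_n)\le1$ and $\lambda_n/\theta_n\to0$;

$(S2)$ $\sum_n\lambda_n\theta_n=\infty$;

$(S3)$ $a_{s_n}/\theta_n\to0$.

Theorem 4.4 of [16] asserts that (1.2) converges to the solution of $GVI[C,F(\mathcal T),\mathcal F]$ under the following hypotheses. The space is reflexive and strictly convex, with a uniformly Gâteaux differentiable norm. The mapping $A$ is uniformly continuous and $\phi$-strongly pseudo-contractive, with bounded range. The iterates are bounded, $s_n\to\infty$ and $F(\mathcal T)\ne\emptyset$. Finally, $\mathcal T$ is a *semigroup* with *property* $(\mathscr A)$: approximate fixed points of $T_s$, as $s\to\infty$, are approximate fixed points of every member. That statement needs the further condition

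$(S4)$ $\theta_n\to0$,

as Example 4.9 shows.

The last two hypotheses on $\mathcal T$ exclude general systems of unrelated equations. Such systems can be treated by Ishikawa-type schemes in Hilbert spaces [10, 20]. One can also apply methods for nonexpansive families, such as [1], to the resolvents, at the cost of solving equations at each step. For strongly continuous, uniformly Lipschitzian semigroups there are results in uniformly convex spaces [8, 13].

Our main result, Theorem 4.6, removes both hypotheses for uniformly Lipschitzian families indexed continuously by a compact metric space. We couple (1.2) to a running average of its iterates. The method remains explicit and evaluates one $T_s$ per step. We characterize the controls for which it converges for all such families with a common fixed point and all $\{\theta_n\}$ satisfying $(S1)$, $(S2)$ and $(S4)$. We assume neither uniform convexity, nor regular variation of $\theta_n$, nor boundedness of the iterates or of $A(C)$. The coupling is the "heavy anchor" of Gadjov and Pavel [12], who used it for a fixed monotone operator in $\mathbb R^d$. The control condition is modelled on that of Morgan and Narendra [15] for linear differential equations.

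Section 2 contains the definitions. Section 3 proves existence of the solution and the auxiliary inequalities. In Section 4 we prove the main theorem and two convergence theorems for the unmodified method (1.2), one without $(\mathscr A)$ and one without the semigroup law. We also show that (1.2) cannot dispense with both. Section 5 treats arbitrary countable families of Lipschitzian mappings, common zeros of accretive operators, and semigroups.

## 2 Preliminaries

Unless stated otherwise, $X$ is a real, reflexive, strictly convex Banach space with a uniformly Gâteaux differentiable norm, and $C\subset X$ is nonempty, closed and convex. We use the following standard properties of $J$ (see [17]):

$$\tfrac12\|x\|^2\le\tfrac12\|y\|^2+\langle x-y,Jx\rangle; \tag{2.1}$$

$$\langle x-y,Jx-Jy\rangle\ge(\|x\|-\|y\|)^2,\ \text{ and the left side is positive if } x\ne y; \tag{2.2}$$

$$x\mapsto\langle u,Jx\rangle \text{ is uniformly continuous on bounded sets, for each } u\in X. \tag{2.3}$$

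The space $X\times X$, with norm $(\|x\|^2+\|y\|^2)^{1/2}$, belongs to the same class, and $J(x,y)=(Jx,Jy)$. The letter $K$ denotes constants that may change from line to line.

### 2.1 Classes of mappings

A mapping $T:C\to C$ is *pseudo-contractive* if $B=I-T$ satisfies $\langle Bx-By,J(x-y)\rangle\ge0$ for all $x,y\in C$. We write $B_s=I-T_s$.

We call $A:C\to C$ *admissible* if it is uniformly continuous and $\mathcal F=I-A$ satisfies

$$\inf\{\langle\mathcal Fx-\mathcal Fy,J(x-y)\rangle:\ \|x-y\|\ge\varepsilon\}>0\qquad\text{for every }\varepsilon>0. \tag{2.4}$$

Every uniformly continuous $\phi$-strongly pseudo-contractive or generalized $\Phi$-pseudo-contractive mapping, in the sense of [16], is admissible.

**Lemma 2.1** *Let $A$ be admissible.*

*(a) For each $\varepsilon>0$ there is $L_\varepsilon$ such that $\|\mathcal Fx-\mathcal Fy\|\le L_\varepsilon\|x-y\|+\varepsilon$ on $C$.*

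*(b) There is $c_0>0$ such that $\langle\mathcal Fx-\mathcal Fy,J(x-y)\rangle\ge c_0\|x-y\|^2$ whenever $\|x-y\|\ge1$.*

**Proof.** For (a), subdivide the segment $[x,y]$ and use uniform continuity. For (b), let $\delta>0$ be a lower bound in (2.4) for $\varepsilon=1$. Divide the segment into $m=\lfloor\|x-y\|\rfloor$ equal parts. By homogeneity of $J$, the left side is at least $m^2\delta\ge\delta\|x-y\|^2/4$. □

### 2.2 Families of mappings and their controls

Let $\mathcal T$ be a family of pseudo-contractive self-mappings of $C$ with $F(\mathcal T)\ne\emptyset$.

1. $\mathcal T$ is *uniformly Lipschitzian* if (1.1) holds with $a_s=0$.

2. If $G$ is a metric space, $\mathcal T$ is *continuously indexed* when $s\mapsto T_sx$ is continuous for each $x$.

3. If $G\subset[0,\infty)$ is unbounded, $\mathcal T$ has *property* $(\mathscr A)$ when, for every bounded $\{w_k\}\subset C$ and every $r_k\to\infty$ in $G$,
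$$w_k-T_{r_k}w_k\to0\quad\Longrightarrow\quad w_k-T_sw_k\to0\ \text{ for all } s\in G.$$
The net formulation in [16] implies this one: pass to subsequences with distinct $r_k$, and assign a common fixed point to the unused indices.

4. If $G=\mathbb N=\{1,2,\dots\}$, put $D_0=C$ and $D_i=F(T_1)\cap\dots\cap F(T_i)$. Then $\mathcal T$ has *property* $(\mathscr B)$ when, for each $i$, every solution of $GVI[C,D_{i-1},B_i]$ belongs to $D_i$.

**Remark 2.2** Commuting sequences have property $(\mathscr B)$. Indeed, if $z$ solves $GVI[C,D_{i-1},B_i]$, then $T_iz\in D_{i-1}$, and the choice $v=T_iz$ gives $\|B_iz\|^2\le0$.

Sequences of nonexpansive mappings also have $(\mathscr B)$. Taking $v\in F(\mathcal T)$ gives $\langle T_iz-v,J(z-v)\rangle\ge\|z-v\|^2$, while $\|T_iz-v\|\le\|z-v\|$. Strict convexity forces $T_iz=z$.

Suppose that $\lambda_n\to0$ and $\sum\lambda_n=\infty$. We regard $\lambda_n$ as the length of step $n$, and put

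$$t_n=\sum_{j<n}\lambda_j,\qquad \sigma(t)=s_n\quad(t_n\le t<t_{n+1}).$$

5. A control in a compact metric space $G$ is *persistently exciting* if, for every continuous $c:G\to\mathbb R$ that is not identically zero, there is $\tau>0$ such that
$$\liminf_{t\to\infty}\ \max_{0\le r\le\tau}\Big|\int_{t-r}^tc(\sigma(\rho))\,d\rho\Big|>0. \tag{2.5}$$

6. A control in $G\subset[0,\infty)$ is *slow* if $s_n\to\infty$ and the distance between consecutive jumps of $\sigma$ tends to infinity.

7. A control in $\{0,1,2,\dots\}$ is *graded* if $\mathbb N$ splits into consecutive finite blocks $N_m$, with $\sum_{N_m}\lambda_n\to0$, having the following property. Put
$$\kappa_m=\sum_{n\in N_m}\lambda_n\theta_n,\qquad \ell_{m,i}=\sum_{n\in N_m,\ s_n=i}\lambda_n.$$
For each $i\ge1$ there is a positive nonincreasing null sequence $\{\beta_{m,i}\}_m$ such that
$$\sum_{j>i}\ell_{m,j}=o(\ell_{m,i}),\qquad \beta_{m,i}\ell_{m,i}/\kappa_m\to1\qquad(m\to\infty). \tag{2.6}$$
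The label $0$ will stand for the identity mapping. The ordering of frequencies is analogous to hierarchical penalization; cf. [6].

**Proposition 2.3** *Assume $(S1)$, $(S2)$ and $(S4)$.*

*(a) Let $\{q_i\}$ be a dense sequence in a compact metric space $G$, and let $i(n)=\lfloor1/(1-t_n+\lfloor t_n\rfloor)\rfloor$. Then $s_n=q_{i(n)}$ is persistently exciting.*

*(b) If $G\subset[0,\infty)$ is unbounded and $a_s\to0$ as $s\to\infty$, some slow control satisfies $(S3)$.*

*(c) A graded control exists. If $\{\theta_n\}$ is nonincreasing, it can be chosen to omit the label $0$.*

**Proof.** (a) Choose $i$ with $c(q_i)\ne0$. As $t\to\infty$, the interval $[t-2,t]$ contains an interval of length $1/(i(i+1))-o(1)$ on which $\sigma=q_i$. The integral over that interval is the difference of two integrals in (2.5), with $\tau=2$.

(b) Cut $\mathbb N$ into blocks whose lengths $\sum\lambda_n$ tend to infinity. On the $m$th block use one $s\ge m$ such that $a_s\le\theta_n/m$ throughout the block.

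(c) Put $\varepsilon_n=\sup_{j\ge n}\lambda_j/\theta_j$. End a block beginning at $n$ as soon as its length $\ell_m$ reaches $2\varepsilon_n$. Then $\ell_m\le3\varepsilon_n\to0$. By Markov's inequality, the steps $j\in N_m$ with $\theta_j\le2\kappa_m/\ell_m$ have total length at least $\ell_m/2$. Each of them has $\lambda_j\le\varepsilon_n\theta_j\le\kappa_m$.

Let $\rho_m=\sup_{k\ge m}\kappa_k/\ell_k$, which decreases to zero. For large $m$ and $2\le i\le\log(1/\rho_m)$, give label $i$ to a set of these steps with total length between $\kappa_m\rho_m^{-1/i}$ and $\kappa_m(\rho_m^{-1/i}+1)$. The sets can be taken disjoint, since the total length needed is at most

$$2\kappa_m\rho_m^{-1/2}\log(1/\rho_m)\le2\ell_m\rho_m^{1/2}\log(1/\rho_m)=o(\ell_m).$$

Give all remaining steps label $1$. The first condition in (2.6) now holds for every $i\ge1$. The second holds for $i\ge2$ with $\beta_{m,i}=\rho_m^{1/i}$. If $\{\theta_n\}$ is nonincreasing, it also holds for $i=1$ with $\beta_{m,1}=\kappa_m/\ell_m$. Otherwise, lower every label by one. □

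### 2.3 Some known results

**Lemma 2.4 (Deimling [11])** *If $S:C\to C$ is continuous and $\langle Sx-Sy,J(x-y)\rangle\le k\|x-y\|^2$ on $C$ for some $k<1$, then $S$ has exactly one fixed point.*

Consequently, a continuous pseudo-contractive $T:C\to C$ has a *resolvent* $R:C\to C$, defined by $2Rx-TRx=x$. It is nonexpansive, $F(R)=F(T)$, and $\|x-Rx\|\le\|x-Tx\|$.

**Lemma 2.5 (Bruck [4])** *If finitely many nonexpansive self-mappings of $C$ have a common fixed point, then the fixed points of their arithmetic mean are exactly their common fixed points.*

The next fact is a form of Šmulian's criterion.

**Lemma 2.6** *Let $v_k\in X$ and $j_k\in X^*$ satisfy $\|v_k\|\to r$, $\|j_k\|\to r$ and $\langle v_k,j_k\rangle\to r^2$. Then $\langle u,j_k-Jv_k\rangle\to0$ for every $u\in X$.*

**Proof.** For $h>0$, (2.1) gives

$$\langle v_k+hu,j_k\rangle-\tfrac12\|j_k\|^2\le\tfrac12\|v_k+hu\|^2\le\tfrac12\|v_k\|^2+h\langle u,J(v_k+hu)\rangle.$$

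Thus $\limsup_k\langle u,j_k-J(v_k+hu)\rangle\le0$. Let $h\to0$ using (2.3), and then replace $u$ by $-u$. □

A *mean* $\mu$ is a positive linear functional on the bounded real functions on an index set, with $\mu(1)=1$. Limits along ultrafilters are means. For a bounded family $\{v_k\}$, the function

$$\varphi(z)=\mu\|v_k-z\|^2$$

is continuous, convex and coercive. By (2.1) and (2.3), its derivative at $z$ in direction $u$ is $-2\mu\langle u,J(v_k-z)\rangle$. For $q\in C$ and $\eta>0$, reflexivity and strict convexity give a unique minimizer of $\varphi+\eta\|\cdot-q\|^2$ over $C$. We denote it by $z(q,\eta)$.

## 3 Existence results

The proof of the first lemma follows the minimization argument of [18] and [16, Section 3].

**Lemma 3.1** *Let $A$ be admissible, and let $\mathcal T$ be a family of continuous pseudo-contractive self-mappings of $C$ with $F(\mathcal T)\ne\emptyset$. Suppose that a bounded net $\{w_k\}$ in $C$ satisfies*

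$$w_k-T_sw_k\to0\quad(s\in G),\qquad \limsup_k\langle\mathcal Fw_k,J(w_k-v)\rangle\le0\quad(v\in F(\mathcal T)).$$

*Then $GVI[C,F(\mathcal T),\mathcal F]$ has a unique solution, and $\{w_k\}$ converges strongly to it.*

**Proof.** Uniqueness follows by adding the inequalities for two solutions and using (2.4).

Let $\mu$ be the limit along any ultrafilter containing the tails of the index set, and let $\varphi(z)=\mu\|w_k-z\|^2$. The resolvent $R_s$ of $T_s$ satisfies $w_k-R_sw_k\to0$, so $\varphi\circ R_s\le\varphi$. Hence the nonempty closed convex set of minimizers of $\varphi$ over $C$ is invariant under every $R_s$. Its unique point $p$ nearest to a given $q\in F(\mathcal T)$ is therefore fixed by every $R_s$.

Minimality in the direction $Ap-p$ gives $\mu\langle\mathcal Fp,J(w_k-p)\rangle\ge0$. Consequently,

$$\mu\langle\mathcal Fw_k-\mathcal Fp,J(w_k-p)\rangle\le0.$$

By (2.4), $w_k\to p$ along the ultrafilter. Passing to the limit in the hypothesis shows that $p$ is a solution. Since the solution is unique and the ultrafilter was arbitrary, the net converges. □

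**Theorem 3.2** *Let $A$ be admissible, and let $\mathcal T$ be any family of continuous pseudo-contractive self-mappings of $C$ with $F(\mathcal T)\ne\emptyset$. Then $GVI[C,F(\mathcal T),\mathcal F]$ has a unique solution.*

**Proof.** Fix $q\in F(\mathcal T)$. By Lemma 2.1(b), the set $Q=\{w\in C:\langle\mathcal Fw,J(w-q)\rangle\le0\}$ is bounded.

First let $\mathcal T=\{T\}$. For $b>0$, Lemma 2.4 gives a fixed point $w_b$ of $(T+bA+b^2q)/(1+b+b^2)$. Thus

$$w_b-Tw_b+b\mathcal Fw_b+b^2(w_b-q)=0.$$

For $v\in F(T)$ it follows that $\langle\mathcal Fw_b,J(w_b-v)\rangle\le-b\langle w_b-q,J(w_b-v)\rangle$. In particular $w_b\in Q$, and Lemma 3.1 applies as $b\to0$.

For a finite family, apply this case to the mean of the resolvents, using Lemma 2.5. In general, the solutions for the finite subfamilies form a net in $Q$ satisfying the hypotheses of Lemma 3.1. □

The next lemma converts information about the minimizers $z(p,\eta)$ into the inequality needed for convergence.

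**Lemma 3.3** *Let $p$ solve $GVI[C,D,\mathcal F]$, and let $M,\varepsilon>0$. There is $\eta>0$ such that, for every family with $\|v_k-p\|\le M$ and every mean $\mu$,*

$$z(p,\eta)\in D\quad\Longrightarrow\quad\mu\langle Ap-p,J(v_k-p)\rangle\le\varepsilon.$$

**Proof.** Let $z=z(p,\eta)\in D$. Comparison with $p$ gives $\|z-p\|\le M/\sqrt\eta$. Minimality in the direction $Ap-z$ gives

$$\mu\langle Ap-z,J(v_k-z)\rangle\le\eta\langle Ap-z,J(z-p)\rangle=\eta\langle\mathcal Fp,J(p-z)\rangle-\eta\|z-p\|^2\le0.$$

By (2.3), replacing $z$ by $p$ on the left causes an error of at most $\varepsilon$ when $\eta$ is large, uniformly in the family and the mean. □

**Proposition 3.4** *Let $\mathcal T=\{T_i:i\in\mathbb N\}$ be a sequence of Lipschitzian pseudo-contractive self-mappings of $C$ with $F(\mathcal T)\neq\emptyset$ and property $(\mathscr B)$. Suppose that a bounded family $\{v_k\}$ and a mean $\mu$ satisfy*

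$$\mu\langle B_iw,J(v_k-w)\rangle\le0\qquad(i\ge1,\ w\in D_{i-1}). \tag{3.1}$$

*If $p$ solves $GVI[C,F(\mathcal T),\mathcal F]$, then $\mu\langle Ap-p,J(v_k-p)\rangle\le0$.*

**Proof.** By Lemma 3.3, it suffices to prove for each $i$ that $z(q,\eta)\in D_i$ whenever $q\in D_i$ and $\eta>0$. This is trivial for $i=0$. Assume it for $i-1$, let $q\in D_i$, and put $z=z(q,\eta)$.

The mapping $A'x=(z+T_ix)/2$ is admissible. Theorem 3.2 gives $w\in D_{i-1}$ with

$$\langle w-z+B_iw,J(w-v)\rangle\le0\qquad(v\in D_{i-1}). \tag{3.2}$$

The induction hypothesis and Lemma 3.3, applied to $A'$ and $w$, give $\mu\langle z-w-B_iw,J(v_k-w)\rangle\le0$. Adding (3.1) and using (2.1), we obtain $\varphi(w)\le\varphi(z)$.

Next take $v=q$ in (3.2). Since $B_iq=0$, we obtain $\langle w-z,J(w-q)\rangle\le0$. Hence $\|w-q\|\le\|z-q\|$ by (2.1). Uniqueness of the minimizer forces $w=z$. Now (3.2) and $(\mathscr B)$ give $z\in D_i$. □

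## 4 Convergence of the hybrid iterative methods

In the following lemmas, $A$ is admissible and $\mathcal T$ is a family of continuous pseudo-contractive self-mappings of $C$ satisfying (1.1), with $F(\mathcal T)\ne\emptyset$. We assume $(S1)$–$(S4)$. We write $p$ for the solution of $GVI[C,F(\mathcal T),\mathcal F]$ and put $\alpha_n=\lambda_n\theta_n$.

**Algorithm 4.1** ([16]) Choose $x_1\in C$ and define $\{x_n\}$ by (1.2).

**Algorithm 4.2** Choose $x_1,y_1\in C$. With $\nu_n=\lambda_n(1+\theta_n)/2$, define

$$\begin{aligned}
x_{n+1}&=(1-\lambda_n(1+\theta_n))x_n+\lambda_n\frac{T_{s_n}x_n+y_n}2+\lambda_n\theta_n\frac{Ax_n+y_n}2,\\
y_{n+1}&=(1-\nu_n)y_n+\nu_nx_n.
\end{aligned}$$

The second algorithm is an instance of the first in $X\times X$. For $S:C\to C$, put

$$\widehat S(x,y)=\Big(\frac{Sx+y}2,\frac{x+y}2\Big).$$

Then $Z_n=(x_n,y_n)$ satisfies (1.2) with $\widehat T_s$ and $\widehat A$. For $Z=(x,y)$ and $Z'=(x',y')$ with $Z-Z'=(\xi,\zeta)$, we have

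$$\begin{aligned}
&2\langle(I-\widehat S)Z-(I-\widehat S)Z',J(Z-Z')\rangle\\
&\qquad=\langle(I-S)x-(I-S)x',J\xi\rangle+\langle\xi-\zeta,J\xi-J\zeta\rangle.
\end{aligned} \tag{4.1}$$

Thus $\widehat T_s$ is pseudo-contractive. Also $\widehat A$ is admissible, by (2.2), because $\|Z-Z'\|\ge\varepsilon$ implies $\|\xi\|\ge\varepsilon/3$ or $\|\zeta\|-\|\xi\|\ge\varepsilon/3$. The family $\widehat{\mathcal T}$ satisfies (1.1) with constant $L+2$, and it inherits $(\mathscr A)$ when $\mathcal T$ has it. Its common fixed points are the pairs $(v,v)$ with $v\in F(\mathcal T)$. Its variational inequality has the solution $P=(p,p)$.

For Algorithm 4.1, put

$$d_n=\tfrac12\|x_n-p\|^2,\qquad g_n=\langle Ap-p,J(x_n-p)\rangle,\qquad\psi_n=\langle\mathcal Fx_n-\mathcal Fp,J(x_n-p)\rangle.$$

For Algorithm 4.2, these symbols denote the corresponding quantities for $Z_n$, $\widehat A$ and $P$. In that case $g_n=\frac12\langle Ap-p,J(x_n-p)\rangle$. The next two lemmas are stated for Algorithm 4.1 and therefore apply to both.

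**Lemma 4.3** *The sequence $\{x_n\}$ is bounded, and $\|x_{n+1}-x_n\|\le K\lambda_n$. Uniformly for $z$ in a bounded subset of $C$,*

$$\begin{aligned}
\tfrac12\|x_{n+1}-z\|^2-\tfrac12\|x_n-z\|^2&\le-\lambda_n\langle B_{s_n}x_{n+1},J(x_{n+1}-z)\rangle+K\alpha_n\\
&\le-\lambda_n\langle B_{s_n}z,J(x_{n+1}-z)\rangle+K\alpha_n.
\end{aligned} \tag{4.2}$$

*Moreover,*

$$d_{n+1}-d_n\le\alpha_n(g_n-\psi_{n+1}+o(1))\le K\alpha_n. \tag{4.3}$$

**Proof.** Put $r_n=\|x_n-p\|$. By (1.1) and Lemma 2.1(a), $\|x_{n+1}-x_n\|\le K\lambda_n(1+r_n)$. Write

$$x_{n+1}-x_n=-\lambda_nB_{s_n}x_{n+1}-\alpha_n\mathcal Fx_{n+1}+\alpha_ne_n, \tag{4.4}$$

where

$$e_n=\theta_n^{-1}(B_{s_n}x_{n+1}-B_{s_n}x_n)+\mathcal Fx_{n+1}-\mathcal Fx_n.$$

Conditions $(S1)$, $(S3)$ and Lemma 2.1(a) give $\|e_n\|=o(1+r_n)$.

Suppose that $r_{n+1}>\max\{r_n,1\}$. Pair (4.4) with $J(x_{n+1}-p)$. By (2.1) and Lemma 2.1(b),

$$c_0r_{n+1}\le\|\mathcal Fp\|+\|e_n\|\le\|\mathcal Fp\|+o(1+r_{n+1}).$$

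Hence $r_{n+1}\le\max\{r_n,K\}$ for all large $n$. Thus $\{x_n\}$ is bounded and $e_n\to0$.

Pairing (4.4) with $J(x_{n+1}-z)$ now gives (4.2). Pairing it with $J(x_{n+1}-p)$ gives (4.3), since $g_{n+1}-g_n\to0$ by (2.3). □

The choice of indices in the next lemma is related to a device of Maingé [14].

**Lemma 4.4** *Suppose that $d_n\not\to0$. There are $\gamma,h>0$ and indices $l_k<n_k$ such that $l_k\to\infty$, $\sum_{n=l_k}^{n_k-1}\alpha_n\to h$, the sequence $\{d_{n_k}\}$ converges, and, for $l_k\le l<n_k$,*

$$d_l\le d_{n_k}+\gamma\sum_{n=l}^{n_k-1}\alpha_n,\qquad\sum_{n=l}^{n_k-1}\alpha_n(g_n-\gamma)\ge0. \tag{4.5}$$

**Proof.** Choose $\varepsilon>0$ with $\limsup d_n>2\varepsilon$. By (2.4), there is $\gamma>0$ such that $d_n\ge\varepsilon$ implies $\psi_n\ge3\gamma$.

Put $V_n=d_n+\gamma\sum_{j<n}\alpha_j$, so that $V_n\to\infty$. Call $n$ a record if $V_n\ge V_l$ for all $l\le n$. If $n$ is the last record not exceeding $m$, then $V_m\le V_n$, and hence $d_m\le d_n$. There are therefore records $n_k\to\infty$ with $d_{n_k}>2\varepsilon$, and we may assume that $\{d_{n_k}\}$ converges. The first inequality in (4.5) is the record property.

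Put $h=\varepsilon/K$, with $K$ from (4.3). Let $l_k$ be the least index with $\sum_{n=l_k}^{n_k-1}\alpha_n\le h$. Then $l_k\to\infty$ and these sums tend to $h$. By (4.3), $d_n\ge\varepsilon$ for $l_k\le n\le n_k$. For large $k$, (4.3) now yields

$$-\gamma\sum_{n=l}^{n_k-1}\alpha_n\le d_{n_k}-d_l\le\sum_{n=l}^{n_k-1}\alpha_n(g_n-2\gamma).$$

This is the second inequality. Discard the finitely many remaining $k$. □

In the situation of Lemma 4.4, define for $\tau>0$

$$W_k(\tau)=\{n<n_k:\ t_n\ge t_{n_k}-\tau\}.$$

Over this set, $\sum\lambda_n\to\tau$ and, by $(S4)$, $\sum\alpha_n\to0$. In particular, (4.5) applies to every $l\in W_k(\tau)$ when $k$ is large.

**Lemma 4.5** *Suppose that $d_n\not\to0$ in Algorithm 4.2. Then, for every $\tau>0$,*

$$\liminf_k\ \min_{n\in W_k(\tau)}g_n\ge\gamma.$$

**Proof.** Translate so that $p=0$. Write $W_k=W_k(\tau)$ and $\lim d_{n_k}=r^2$, with $r\ge0$. By (4.3) and (4.5), $d_n\to r^2$ uniformly on $W_k$.

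We use twice the following elementary observation. If $f_{k,n}\ge0$, $|f_{k,n+1}-f_{k,n}|\le K\lambda_n$ and $\sum_{W_k}\lambda_nf_{k,n}\to0$, then $\max_{W_k}f_{k,n}\to0$.

Sum the first inequality in (4.2), with $z=P$, over $W_k$. By (4.1), (2.2) and $\|Z_{n+1}-Z_n\|\to0$,

$$\sum_{n\in W_k}\lambda_n(\|x_n\|-\|y_n\|)^2\to0.$$

Thus $\|x_n\|$ and $\|y_n\|$ tend to $r$ uniformly on $W_k\cup\{n_k\}$. Let $r_k$ be the largest of these norms, and let $j_k=Jy_{n_k}$.

By the recursion for $y_n$, the point $y_{n_k}$ is a convex combination of $y_{\min W_k}$ and the points $x_n$, $n\in W_k$. Since $\lambda_n/2\le\nu_n\le\min\{\lambda_n,1/2\}$, the coefficient of $x_n$ is

$$\nu_n\prod_{n<j<n_k}(1-\nu_j)\ge\tfrac12e^{-2\tau}\lambda_n.$$

Applying $j_k$ to this convex combination gives

$$\tfrac12e^{-2\tau}\sum_{n\in W_k}\lambda_n\big(r_k^2-\langle x_n,j_k\rangle\big)\le r_k^2-\|y_{n_k}\|^2\to0.$$

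The summands are nonnegative, so $\langle x_n,j_k\rangle\to r^2$ uniformly on $W_k$. By Lemma 2.6, $g_n-\frac12\langle Ap-p,j_k\rangle\to0$ uniformly on $W_k$. Finally, $g_{n_k-1}\ge\gamma$ by (4.5). □

We can now prove the main result.

**Theorem 4.6** *Let $G$ be a compact metric space and $\{s_n\}$ a sequence in $G$. Let $\lambda_n\in(0,1/2]$ satisfy $\lambda_n\to0$ and $\sum\lambda_n=\infty$. The following are equivalent.*

*(a) The control $\{s_n\}$ is persistently exciting.*

*(b) Let $C$ be any nonempty closed convex subset of a reflexive, strictly convex Banach space with a uniformly Gâteaux differentiable norm, and let $A:C\to C$ be admissible. Let $\mathcal T=\{T_s:s\in G\}$ be any uniformly Lipschitzian, continuously indexed family of pseudo-contractive self-mappings of $C$ with $F(\mathcal T)\ne\emptyset$. Then, for every $\{\theta_n\}$ satisfying $(S1)$, $(S2)$ and $(S4)$, and all starting points, both sequences of Algorithm 4.2 converge strongly to the unique solution of $GVI[C,F(\mathcal T),\mathcal F]$.*

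*(c) Statement (b) holds when $C$ is the Euclidean plane, the $T_s$ are linear and $A$ is constant.*

**Proof.** (a) ⇒ (b). Suppose that $Z_n\not\to P$, and take $\gamma$ and $n_k$ from Lemma 4.4. Put $Z(t)=Z_n$ and $g(t)=g_n$ for $t_n\le t<t_{n+1}$.

*Step 1. Comparison with a differential equation.* For $M\in C\times C$ and $t\ge0$, let $Y_t(\cdot\,;M)$ solve

$$Y'(r)=\widehat T_{\sigma(t+r)}Y(r)-Y(r)\quad\text{for a.e. } r\in[0,1],\qquad Y(0)=M. \tag{4.6}$$

The solution is the limit of the Picard iterates

$$Y^0\equiv M,\qquad Y^{m+1}(r)=e^{-r}M+\int_0^re^{\rho-r}\,\widehat T_{\sigma(t+\rho)}Y^m(\rho)\,d\rho.$$

These take values in $C\times C$. By the uniform Lipschitz bound, they converge uniformly in $r$ and $t$.

The mapping $(s,Z)\mapsto\widehat T_sZ$ is continuous, $G$ is compact, and closed convex hulls of compact sets are compact. By induction, the values of each $Y^m$ therefore lie in a compact set independent of $t$. Hence the values of the solutions form a totally bounded set. The solutions are also equi-Lipschitzian in $r$. By the Arzelà–Ascoli theorem, $\{Y_t(\cdot\,;M):t\ge0\}$ is relatively compact in the uniform norm, for each fixed $M$.

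Put $U_tM=Y_t(1;M)$. Differentiating the squared distance between two solutions shows that $U_t$ is nonexpansive. Also $U_tP=P$. Summing the recursion for $Z_n$ gives, as $t\to\infty$ and uniformly for $r\in[0,1]$,

$$Z(t+r)=Z(t)+\int_t^{t+r}\big(\widehat T_{\sigma(\rho)}Z(\rho)-Z(\rho)\big)\,d\rho+o(1).$$

By Gronwall's inequality,

$$\|Z(t+1)-U_tZ(t)\|\to0. \tag{4.7}$$

*Step 2. An extremal limit.* Let $\Omega$ be the set of ultrafilters on $[0,\infty)$ containing every half-line $[a,\infty)$. It is a closed subset of the Stone–Čech compactification of the discrete set $[0,\infty)$. For bounded $f$, the function $\omega\mapsto\lim_\omega f(t)$ is continuous. For an integer $j\ge0$, define $\omega-j\in\Omega$ by $\lim_{\omega-j}f(t)=\lim_\omega f(t-j)$. The set

$$E=\{\omega\in\Omega:\ \lim\nolimits_\omega g(t-j)\ge\gamma\ \text{ for } j=0,1,2,\dots\}$$

is compact and invariant under $\omega\mapsto\omega-1$. It is nonempty: by Lemma 4.5, it contains every ultrafilter containing all tails of the sequence $\{t_{n_k-1}\}$.

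Apply Lemma 3.3 in $X\times X$, with $\varepsilon=\gamma/2$ and the bound $\sup_n\|Z_n-P\|$, to obtain $\eta$. Define

$$\varphi_\omega(M)=\lim\nolimits_\omega\|Z(t)-M\|^2,\qquad\Psi(\omega)=\min_{M\in C\times C}\big(\varphi_\omega(M)+\eta\|M-P\|^2\big).$$

As an infimum of continuous functions, $\Psi$ is upper semicontinuous. Fix $\omega\in E$ at which $\Psi$ attains its maximum over $E$. Let $M_j$ be the minimizer defining $\Psi(\omega-j)$.

For $j\ge1$, the norm limit $M_j'=\lim_\omega U_{t-j}M_j$ exists by Step 1. Nonexpansiveness and (4.7) give

$$\varphi_{\omega-(j-1)}(M_j')\le\varphi_{\omega-j}(M_j),\qquad\|M_j'-P\|\le\|M_j-P\|.$$

Thus $\Psi(\omega)\le\Psi(\omega-1)\le\Psi(\omega-2)\le\cdots$. By maximality, all these values are equal. Since the minimizers are unique, it follows that

$$M_j'=M_{j-1},\qquad\|M_j'-P\|=\|M_j-P\|\qquad(j\ge1). \tag{4.8}$$

*Step 3. The minimizer is a common fixed point.* Fix $j\ge1$, and let $(\xi,\zeta)$ be the uniform limit of $Y_{t-j}(\cdot\,;M_j)$ along $\omega$. The function

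$$H(x,y)=\langle x-y,J(x-p)-J(y-p)\rangle$$

is continuous and nonnegative. By (4.1), solutions of (4.6) satisfy $\frac d{dr}\|Y-P\|^2\le-H(Y)$ almost everywhere. Integrating and using (4.8), we obtain $\int_0^1H(\xi(r),\zeta(r))\,dr=0$. Hence $\xi=\zeta$ by (2.2).

The second component of (4.6) gives

$$\zeta(r)-\zeta(0)=\tfrac12\int_0^r(\xi-\zeta)\,d\rho=0.$$

So the limiting path is constant and lies on the diagonal. It joins $M_j$ to $M_{j-1}$. Consequently there is one point $z\in C$ with $M_j=(z,z)$ for all $j\ge0$.

The first component of (4.6), together with the uniform Lipschitz bound, now gives

$$\lim\nolimits_\omega\ \max_{0\le r\le1}\Big\|\int_{t-j}^{t-j+r}B_{\sigma(\rho)}z\,d\rho\Big\|=0\qquad(j\ge1).$$

Let $f\in X^*$ and $c(s)=\langle B_sz,f\rangle$, a continuous function on $G$. Adding finitely many of these relations shows that the lower limit in (2.5) is zero for every $\tau$. By (a), $c\equiv0$. Since $f$ was arbitrary, $z\in F(\mathcal T)$.

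Thus $M_0\in F(\widehat{\mathcal T})$, and Lemma 3.3 gives $\lim_\omega g(t)\le\gamma/2$. This contradicts $\omega\in E$.

(b) ⇒ (c) is immediate.

(c) ⇒ (a). Suppose that a continuous $c\not\equiv0$ violates (2.5) for every $\tau$. Using $\tau=k+2$, choose successive disjoint intervals of integers $I_k$ such that

$$k\le\sum_{n\in I_k}\lambda_n\le k+1,\qquad\max_{n\in I_k}\lambda_n\le k^{-2},\qquad\max_m\Big|\sum_{n\in I_k,\ n\le m}\lambda_nc(s_n)\Big|\le k^{-2}.$$

Put $\theta_n=1/k$ on $I_k$ and $\theta_n=\sqrt{\lambda_n}$ elsewhere. Then $(S1)$, $(S2)$ and $(S4)$ hold.

Identify the plane with $\mathbb C$, and take $T_sx=(1+\mathrm i\,c(s))x$ and $A\equiv1$. This family satisfies the hypotheses in (c), and $F(\mathcal T)=\{0\}$. Adding the two recursions gives

$$2\big(x_{n+1}+y_{n+1}-x_n-y_n\big)=\mathrm i\,\lambda_nc(s_n)x_n+\lambda_n\theta_n(1-x_n).$$

By (c), $x_n,y_n\to0$. Sum over $I_k$. The left side tends to $0$, and the sum of the last term tends to $1$. Summation by parts and $|x_{n+1}-x_n|\le K\lambda_n$ bound the remaining sum by $K(k+2)k^{-2}$, which tends to $0$. This is a contradiction. □

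We turn to the unmodified method. The first result dispenses with property $(\mathscr A)$.

**Theorem 4.7** *Let $A$ be admissible. Let $\mathcal T=\{T_i:i\in\mathbb N\}$ be a uniformly Lipschitzian sequence of pseudo-contractive self-mappings of $C$ with $F(\mathcal T)\ne\emptyset$. Suppose that the mappings commute or, more generally, have property $(\mathscr B)$. Put $T_0=I$. If $(S1)$, $(S2)$ and $(S4)$ hold and the control is graded, then Algorithm 4.1 converges strongly to the solution of $GVI[C,F(\mathcal T),\mathcal F]$.*

**Proof.** Suppose not, and apply Lemma 4.4. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and define a mean by

$$\mu(f)=\lim_{k\to\mathcal U}\frac1h\sum_{n=l_k}^{n_k-1}\alpha_nf_n.$$

By (4.5), $\mu(g)\ge\gamma$. Proposition 3.4 gives a contradiction once (3.1) is verified for $\{x_n\}$.

Fix $i\ge1$ and $w\in D_{i-1}$. Put $f_n=\langle B_iw,J(x_n-w)\rangle$. Let $b(m)=\min N_m$ and $E_m=\frac12\|x_{b(m)}-w\|^2$. By Lemma 4.3 and (2.3), the oscillation of $f_n$ on $b(m)\le n\le b(m+1)$ tends to zero.

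Sum (4.2), with $z=w$, over $N_m$. We have $B_jw=0$ for $j<i$, and $\sup_j\|B_jw\|\le(1+L)\|w-p\|$. Also $\kappa_m=o(\ell_{m,i})$. Hence (2.6) gives

$$\ell_{m,i}f_{b(m)}\le E_m-E_{m+1}+o(\ell_{m,i}).$$

Multiplying by $\beta_{m,i}$, we obtain

$$\sum_{n\in N_m}\alpha_nf_n\le\beta_{m,i}(E_m-E_{m+1})+o(\kappa_m).$$

Sum this over the blocks $N_a,\dots,N_{a'}$ contained in $[l_k,n_k)$. Since $\beta_{m,i}$ is nonincreasing, the first terms on the right total at most $\beta_{a,i}E_a$, which tends to zero as $k\to\infty$. The error terms total $o(1)$. The at most two incomplete blocks contribute $o(1)$, because $\kappa_m\to0$. Thus $\mu(f)\le0$, which is (3.1). □

The next result dispenses with the semigroup law. By Proposition 2.3(b), it applies, with a suitable control, to every family allowed in [16, Theorem 4.4].

**Theorem 4.8** *Let $A$ be admissible. Let $\mathcal T$ be a family of continuous pseudo-contractive self-mappings of $C$ satisfying (1.1) and $(\mathscr A)$, with $F(\mathcal T)\ne\emptyset$. Assume $(S1)$–$(S4)$, and let the control be slow. Then Algorithm 4.2 converges strongly to the solution of $GVI[C,F(\mathcal T),\mathcal F]$. So does Algorithm 4.1 if $\{\theta_n\}$ is nonincreasing.*

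**Proof.** Suppose that convergence fails, and apply Lemma 4.4. In either case,

$$\liminf_k\sum_{n\in W_k(\tau)}\lambda_ng_n\ge\gamma\tau\qquad(\tau>0). \tag{4.9}$$

For Algorithm 4.2 this follows from Lemma 4.5. For Algorithm 4.1, the nondecreasing function $1/\theta_n$ on $W_k(\tau)$ is a nonnegative combination of indicators of terminal segments. So (4.9) follows from the second inequality in (4.5). We now argue in the notation of Algorithm 4.1, working in $X\times X$ in the other case.

For $s\in G$ and $b>0$, Lemma 2.4 gives $w=w(s,b)\in C$ with $B_sw=b(Ap-w)$. Then $\langle w-Ap,J(w-v)\rangle\le0$ for $v\in F(\mathcal T)$. In particular, $\|w-p\|\le\|Ap-p\|$. Apply $(\mathscr A)$ and Lemma 3.1 with the constant mapping $x\mapsto Ap$, whose variational inequality also has solution $p$. It follows that $w(s,b)\to p$ as $s\to\infty$ and $b\to0$ jointly.

By (2.3), we can therefore fix $b>0$ such that, for all large $n$,

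$$\langle Ap-w(s_n,b),J(x_{n+1}-w(s_n,b))\rangle\ge g_n-\gamma/2.$$

For fixed $\tau$ and large $k$, the set $W_k(\tau)$ consists of at most two intervals on which $s_n$ is constant. Sum (4.2), with $z=w(s_n,b)$, over each of them. This gives

$$b\sum_{n\in W_k(\tau)}\lambda_n(g_n-\gamma/2)\le K+o(1),$$

with $K$ independent of $\tau$. By (4.9), $b\gamma\tau/2\le K$ for every $\tau$, which is impossible. □

The following examples show why $(S4)$, the auxiliary vector and strict convexity are needed.

**Example 4.9** Let $C=[0,1]$, $T_s\equiv0$ for $s\in\mathbb N$, and $A\equiv1$. Take $s_n=n$, $\theta_n=1$, $\lambda_n=1/(n+1)$ and $x_1=1/2$. All stated hypotheses of [16, Theorem 4.4] hold. However, (1.2) gives $x_n=1/2$ for every $n$, whereas $F(\mathcal T)=\{0\}$.

**Example 4.10** Let $e_1,e_2$ be distinct unit vectors in the Euclidean plane with $\langle e_1,e_2\rangle>0$. On $C=\{ae_1+be_2:a,b\ge0\}$, define

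$$T_j0=0,\qquad T_jx=\frac{\|x\|^2}{\langle x,e_j\rangle}\,e_j\quad(x\ne0),\qquad j=1,2.$$

Since $\langle x,e_j\rangle\ge\langle e_1,e_2\rangle\|x\|$ on $C$, these mappings have bounded derivatives on $C\setminus\{0\}$ and are Lipschitzian. For nonzero $x,y$ and $k=\langle y,e_j\rangle/\langle x,e_j\rangle$,

$$\langle T_jx-T_jy,x-y\rangle=\|x\|^2+\|y\|^2-k\|x\|^2-k^{-1}\|y\|^2\le(\|x\|-\|y\|)^2.$$

Thus they are pseudo-contractive. Their only common fixed point is $0$.

Take $A\equiv e_1+e_2$. On $C$ we have $\langle T_jx,x\rangle=\|x\|^2$ and $\langle Ax,x\rangle\ge\|x\|$. Pairing (1.2) with $x_n/\|x_n\|$ gives

$$\|x_{n+1}\|\ge(1-\lambda_n\theta_n)\|x_n\|+\lambda_n\theta_n.$$

If $\|x_1\|\ge1$, then $\|x_n\|\ge1$ for all $n$. So Algorithm 4.1 fails for *every* control and all parameters with $\lambda_n(1+\theta_n)\le1$, even if they are chosen adaptively. The same calculation applies if $T_{s_n}$ is replaced by any convex combination of $I$, $T_1$ and $T_2$. Theorem 4.6 does apply to this pair.

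**Example 4.11** Let $X$ be any Banach space that is not strictly convex. Choose distinct unit vectors $e_1,e_2$ and a norm-one functional $f$ with $f(e_1)=f(e_2)=1$. The nonexpansive mappings $T_jx=f(x)e_j$ have only the common fixed point $0$. With $A\equiv e_1$ and $x_1=y_1=e_1$, both algorithms satisfy $f(x_n)=1$ for all $n$, whatever the control. Thus the conclusion of Theorem 4.6(b) fails in every such space.

**Remark 4.12** (I) Visiting every index regularly is not sufficient in Theorem 4.6. Let $G=\{1,\dots,N\}$ with $N\ge2$, and let $\lambda_n$ be nonincreasing. The usual cyclic control $s_n\equiv n\pmod N$ is not persistently exciting: take $c\not\equiv0$ with $\sum_ic(i)=0$ and sum by parts. The control $s_n\equiv\lfloor t_n\rfloor\pmod N$ is persistently exciting, by the argument of Proposition 2.3(a).

(II) Our theorems restrict the control, whereas [16, Theorem 4.4] allows every $s_n\to\infty$. We do not decide whether that assertion holds for semigroups with $(\mathscr A)$ once $(S4)$ is added. Its proof does not settle this: the index $m_0$ in [16, (4.7)] is chosen independently of $t$, although the preceding estimate carries a factor $1/b_t$. No convergence result of [16] is used here.

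## 5 Applications

For countable families, a relaxation removes the need for a common Lipschitz constant and for continuity in the index.

**Theorem 5.1** *Let $A$ be admissible. Let $T_i:C\to C$, $i\in\mathbb N$, be $L_i$-Lipschitzian pseudo-contractive mappings with a common fixed point. Assume $\lambda_n\le1/2$, $(S1)$, $(S2)$ and $(S4)$. Put*

$$S_i=I+\frac{T_i-I}{i(1+L_i)},\qquad s_n=\Big\lfloor\frac1{1-t_n+\lfloor t_n\rfloor}\Big\rfloor.$$

*Then Algorithm 4.2, with $S_{s_n}$ in place of $T_{s_n}$, converges strongly to the solution of $GVI[C,\bigcap_iF(T_i),\mathcal F]$.*

**Proof.** Each $S_i$ is a $2$-Lipschitzian pseudo-contractive self-mapping of $C$ with $F(S_i)=F(T_i)$. For a common fixed point $q$, we have $\|S_ix-x\|\le\|x-q\|/i$. Setting $S_\infty=I$ therefore gives a continuously indexed family on the compact space $\mathbb N\cup\{\infty\}$. Apply Proposition 2.3(a) and Theorem 4.6. □

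For example, one may take $\lambda_n=\frac12n^{-1/2}$ and let $\theta_n$ vary arbitrarily in $[n^{-1/3},n^{-1/4}]$. If $C$ is separable, every family of Lipschitzian pseudo-contractive self-mappings has a countable subfamily with the same common fixed points, by Lindelöf's theorem. Theorem 5.1 applies to that subfamily whenever a common fixed point exists.

**Corollary 5.2** *Let $\mathbb A_i:X\to X$, $i\in\mathbb N$, be Lipschitzian accretive operators with a common zero, and let $A:X\to X$ be admissible. The iteration of Theorem 5.1, with $T_i=I-\mathbb A_i$, converges strongly to the solution of $GVI[X,\bigcap_i\mathbb A_i^{-1}0,\mathcal F]$. If $X$ is a Hilbert space and $A=0$, the limit is the common zero of least norm.*

Finally, we return to semigroups and the original iteration. Property $(\mathscr A)$, uniform convexity and monotonicity of $\theta_n$ are not assumed.

**Corollary 5.3** *Assume $(S1)$, $(S2)$ and $(S4)$. There is a control with values in $\{0,1,\frac12,\frac13,\dots\}$, depending only on $\{\lambda_n\}$ and $\{\theta_n\}$, with the following property. Let $A$ be admissible. Let $\mathcal T=\{T_s:s\ge0\}$ be a strongly continuous semigroup of pseudo-contractive self-mappings of $C$, with $T_0=I$ and $F(\mathcal T)\ne\emptyset$, which is uniformly Lipschitzian for $0\le s\le1$. Then (1.2) converges strongly to the solution of $GVI[C,F(\mathcal T),\mathcal F]$.*

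**Proof.** The mappings $T_{1/i}$ commute. Their common fixed points are fixed by $T_s$ for every rational $s\ge0$, and hence for every $s\ge0$. Apply Proposition 2.3(c) and Theorem 4.7. □
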